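# Nonsmooth Implicit Differentiation: The Exact Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the derivative of a fixed point $w(\lambda)=\mathrm{ReLU}(T(w(\lambda),\lambda))$ can be approximated at a typical parameter, when $T$ is a smooth $q$-contraction. Grazzi, Pontil and Salzo (2024) showed that iterative differentiation (ITD) and approximate implicit differentiation (AID) converge essentially as $q^t$, and that their stochastic method NSID has mean square error $O(1/n)$. Their constants depend on the distance to a kink. We prove that, on average over $\lambda$ and uniformly in the dimension, the true rates are $q^{\alpha t+o(t)}$ and $n^{-\alpha+o(1)}$, where
$$\alpha=\frac{\arccos q}{\pi+\arccos q}.$$
The lower bounds hold for nonnegative least squares, on a constant fraction of the parameters. The stochastic one applies to every estimator, so NSID attains the minimax exponent. For the elastic net we determine the exponent within a factor that tends to $\sqrt2$ as $q\to1$.

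## 1 Introduction

This paper is about the cost of differentiating the solution of
$$w(\lambda)=\Phi(w(\lambda),\lambda),\qquad \Phi(u,\lambda)=G(T(u,\lambda)).\tag{1}$$
Here $T(\cdot,\lambda)$ is a smooth $q$-contraction of $\mathbb R^d$, known exactly or through samples, and $G$ is a rectifier or a soft-thresholding. Such derivatives are needed in hyperparameter optimization, data poisoning and equilibrium models.

Grazzi, Pontil and Salzo (2024), henceforth GPS, proved that the rates of the smooth theory persist for (1). After $t$ iterations ITD has error $O(tq^t)$ and AID has error $O(q^t)$. With $n$ samples NSID has mean square error $O(1/n)$. These bounds involve a ratio $M_\lambda/R_\lambda$, where $M_\lambda$ measures the jumps of $\Phi'$ and $R_\lambda$ is a radius around $w(\lambda)$ in which no new piece of $\Phi$ becomes active. GPS point out in their Section 6 that this ratio cannot be controlled over the parameter set.

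One could hope that the ratio matters only at a few unlucky parameters, and that a better analysis would remove it for a typical $\lambda$. We show that it can be removed, but only at the price of a different rate, and we compute that rate. Let $\kappa=(1-q)^{-1}$ and
$$s(q)=\frac{\arccos q}{\pi},\qquad \alpha(q)=\frac{s(q)}{1+s(q)}=\frac{\arccos q}{\pi+\arccos q}.$$
The exponent $\alpha(q)$ decreases from $1/3$ to $0$. It equals $1/4$ at $q=1/2$, and $\alpha(q)\sim\sqrt2/(\pi\sqrt\kappa)$ as $q\to1$.

**Contributions.** For the rectifier we prove the following.

- The worst-case root mean square error of ITD and AID over $\lambda$ is $q^{\alpha(q)t+o(t)}$. No zero-respecting forward-mode method does better. The number of iterations per digit of accuracy is therefore of order $\kappa^{3/2}$, against $\kappa$ in the smooth case.
- The minimax mean square error for a Jacobian-vector product is $n^{-\alpha(q)+o(1)}$, and NSID attains it. For example, on nonnegative least squares with condition number $3$, the solution can be estimated at rate $1/n$, but its derivative only at rate $n^{-1/4+o(1)}$.
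- The exponent comes from a sharp inequality: the map $f\mapsto\max(f,0)$ has norm exactly $1/\cos(\pi s)$ for the homogeneous Sobolev seminorm of order $1+s$, $0<s<1/2$.

Section 6 treats soft-thresholding, where a gap remains between our two exponents.

**Related Work.** Bolte, Pauwels and Vaiter (2022) proved almost everywhere and linear convergence of nonsmooth ITD, and GPS sharpened and extended their rates. Bertrand et al. (2022) and Mehmood and Ochs (2022) obtain rates once the active set has been identified. All these guarantees depend on the position of the kinks of the given instance. For smooth maps see Grazzi et al. (2020, 2021) and Mehmood, Knoll and Ochs (2026).

On the side of lower bounds, Jang and Ryu (2026) show that $q^t$ is optimal for computing the fixed point itself. El Khoury et al. (2026) find the parametric minimax rate for gradients of conditional-moment bilevel problems. Solution paths can have exponentially many pieces (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012), but counting pieces does not quantify the error of a derivative at a given $q$. Our instances use the idea that composed rectifiers multiply frequencies (Telgarsky, 2016).

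Truncation is bounded on $H^\sigma$ for $1<\sigma<3/2$ by Bourdaud and Meyer (1991) and Oswald (1992). To our knowledge the best constant has not been published. Our proof uses the kernel formula studied by Musina and Nazarov (2017) and the inversion argument of Loss and Sloane (2010). The extremal configuration, two half-lines, is that of the angle between past and future of Helson and Szegő (1960).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. The operations $x_+=\max(x,0)$, $x_-=(-x)_+$ and $|x|$ act coordinatewise. For $f\in L^2(\mathbb R;\mathbb R^d)$ let $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$ and
$$[f]_\sigma^2=\frac1{2\pi}\int|\omega|^{2\sigma}\|\hat f(\omega)\|^2\,d\omega .$$
The associated inner product is $[f,g]_\sigma$, and $H^\sigma=\{f\in L^2:[f]_\sigma<\infty\}$. We use three standard facts:

- $[\cdot]_\sigma$ is lower semicontinuous under $L^2$ convergence.
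- $[f]_{1+s}=[f']_s$.
- For $0<s<1$, $[f]_s^2$ is a constant multiple of $\iint\|f(x)-f(x')\|^2|x-x'|^{-1-2s}\,dx\,dx'$.

The letter $C$ denotes positive constants that depend only on $q$, on the bound $B$ of Assumption 3.1 and on the chosen exponents. They never depend on the dimension, the instance, $t$ or $n$.

### 2.1 The Rectifier on Sobolev Spaces

The following inequality is proved in Appendix A.

**Theorem 2.1.** Let $0<s<1/2$. Every $f\in H^{1+s}(\mathbb R;\mathbb R^d)$ satisfies
$$[f_+]_{1+s}\le\frac{[f]_{1+s}}{\cos\pi s},$$
and the constant is the best possible.

One step of (1) thus multiplies this seminorm by at most $q/\cos\pi s$, up to lower-order terms. This factor is less than one exactly when $s<s(q)$.

## 3 Differentiating a Rectified Fixed Point

**Instances.** Until Section 6 we take $G(z)=z_+$. This covers ReLU equilibrium layers and projected gradient descent over the nonnegative orthant. The parameter $\lambda$ is scalar. With several parameters, the results apply to directional derivatives along any segment.

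**Main assumptions.** Fix $q\in(0,1)$ and $B\ge1$.

**Assumption 3.1.** The map $T:\mathbb R^d\times[-1,2]\to\mathbb R^d$ has a $B$-Lipschitz derivative. It satisfies $\|\partial_1T\|\le q$ everywhere, and $\|T(0,0)\|,\|\partial_2T(0,0)\|\le B$.

Let $\mathcal T(q)$ be the class of these maps, in all dimensions. Let $\mathcal Q(q)\subset\mathcal T(q)$ consist of the maps
$$T(u,\lambda)=Eu+b+\lambda c,\qquad E=E^\top,\quad\|E\|\le q,\quad\|b\|,\|c\|\le1 .$$
For $T\in\mathcal Q(q)$, the map $\Phi$ is a projected gradient step for the nonnegative least squares problem
$$\min_{u\ge0}\ \tfrac12u^\top(I-E)u-(b+\lambda c)^\top u,\tag{2}$$
whose condition number is at most $(1+q)/(1-q)$.

Errors are measured for $\lambda\in[0,1]$. Set $z(\lambda)=T(w(\lambda),\lambda)$. Let $D_G(z)$ be the set of diagonal matrices whose $i$th entry is $1$ if $z_i>0$, is $0$ if $z_i<0$, and lies in $[0,1]$ if $z_i=0$. The chain rule gives the conservative derivative $D_\Phi=D_G(T)\,T'$.

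Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. The next two results are proved in Appendix B.

**Theorem 3.2.** If $0<s<s(q)$ and $T\in\mathcal T(q)$, then $[\chi w]_{1+s}+[\chi z]_{1+s}\le C$.

This yields a replacement for Lemma 3.2 of GPS. Their Lipschitz estimate involving $M_\lambda/R_\lambda$ becomes a Hölder estimate with a square integrable constant.

**Lemma 3.3.** Let $0<a<\alpha(q)$ and $T\in\mathcal T(q)$. There is a function $K\ge1$ with $\int_0^1K^2\le C$ such that, for almost every $\lambda\in[0,1]$, all $u,\tilde z\in\mathbb R^d$ and all $D\in D_G(\tilde z)$,
$$\big\|D\big(\partial_1T(u,\lambda)w'(\lambda)+\partial_2T(u,\lambda)\big)-w'(\lambda)\big\|\le C\|u-w(\lambda)\|+K(\lambda)\|\tilde z-z(\lambda)\|^a .$$

All our lower bounds use the following examples, constructed in Appendix C. In them, a linear functional of the solution is uniformly small but has a much larger derivative.

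**Theorem 3.4.** Let $a>\alpha(q)$. For every $\delta\in(0,1]$ there are $T\in\mathcal Q(q)$, of dimension $d\le C\delta^{-2}$, and $p\in\mathbb R^d$ with $\|p\|\le1$ such that:

1. $|p^\top w(\lambda)|\le\delta$ for all $\lambda\in[-1,2]$;
2. $|p^\top w'(\lambda)|\ge\delta^a/C$ on a subset of $[0,1]$ of measure at least $1/2$.

## 4 Deterministic Iterative and Implicit Differentiation

Let $w_0=0$ and $w_{t+1}(\lambda)=\Phi(w_t(\lambda),\lambda)$. Both deterministic methods of GPS start from $X_0=0$ and iterate
$$X_{j+1}=A_{j,1}X_j+A_{j,2}.$$
ITD takes $[A_{j,1},A_{j,2}]\in D_\Phi(w_j(\lambda),\lambda)$ and returns $X_t$. AID-FP takes $[A_{j,1},A_{j,2}]\in D_\Phi(w_t(\lambda),\lambda)$ and returns $X_k$.

Let $e_t(\lambda)$ and $e_{t,k}(\lambda)$ be the largest possible distances of these two outputs from $w'(\lambda)$. Conservative derivatives equal classical ones almost everywhere (Bolte and Pauwels, 2021). So for almost every $\lambda$ these are the excesses bounded in Theorem 4.1 of GPS.

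**Theorem 4.1 (exact exponent of ITD and AID-FP).**

1. Let $0<a<\alpha(q)$ and $T\in\mathcal T(q)$, and let $K$ be as in Lemma 3.3. For almost every $\lambda\in[0,1]$ and all $t,k$,
$$e_t(\lambda)\le CK(\lambda)q^{at},\qquad e_{t,k}(\lambda)\le Cq^k+CK(\lambda)q^{at}.$$
2. Let $a>\alpha(q)$. For every $t\ge1$ there are $T\in\mathcal Q(q)$ and a subset of $[0,1]$ of measure at least $1/2$ on which $e_t\ge q^{at}/C$, and $e_{t,k}\ge q^{at}/C$ for every $k$.

Consequently, over either class,
$$\sup_T\|e_t\|_{L^2(0,1)}=q^{\alpha(q)t+o(t)},\qquad \sup_T\|e_{t,t}\|_{L^2(0,1)}=q^{\alpha(q)t+o(t)}.$$

As $\varepsilon\to0$, accuracy $\varepsilon$ therefore takes $(1+o(1))\log(1/\varepsilon)/(\alpha(q)\log(1/q))$ iterations. As $q\to1$, the coefficient of $\log(1/\varepsilon)$ is asymptotic to $\pi\kappa^{3/2}/\sqrt2$. This is consistent with GPS, because the hard instance depends on $t$.

**Other solvers.** Consider a deterministic method that works in rounds. In each round it evaluates $T(u,\cdot)$, $\partial_2T(u,\cdot)$ and $\partial_1T(u,\cdot)\dot u$ at any number of pairs $(u,\dot u)$. Its output is any measurable function of $\lambda$ and the answers. Following Carmon et al. (2020), call it *zero-respecting* if $u$ and $\dot u$ are supported on coordinates where an answer from an earlier round was nonzero. Examples are momentum, Halpern and Anderson iterations started at zero and differentiated in forward mode.

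**Theorem 4.2.** Let $a>\alpha(q)$. For every zero-respecting method with $t\ge1$ rounds there is an affine $T\in\mathcal T(q)$ on which its error is at least $q^{at}/C$, on a subset of $[0,1]$ of measure at least $1/4$.

Both theorems are proved in Appendix D.

## 5 Stochastic Implicit Differentiation

We now estimate $y^\top w'(\lambda)$, for a given unit vector $y$, from $n$ independent copies of a random map $\hat T_\xi$.

**Assumption 5.1.** The maps $\hat T_\xi$ are differentiable, with $\mathbb E\hat T_\xi=T\in\mathcal T(q)$ and $\mathbb E\hat T'_\xi=T'$. At every $(u,\lambda)$,
$$\mathbb E\|\hat T_\xi-T\|^2\le B^2(1+\|u\|^2),\qquad \mathbb E\|\hat T'_\xi-T'\|^2\le B^2 .$$

**Algorithm and convergence guarantees.** We run NSID with three independent groups of $N=\lfloor n/3\rfloor$ samples. The step sizes $\eta_i=\Theta(1/i)$ depend only on $q$ and $B$ and are given in Appendix E. We omit $\lambda$ from the notation.

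1. From $x_0=0$, iterate $x_{i+1}=(1-\eta_i)x_i+\eta_i\hat T_{\xi_i}(G(x_i))$. Set $\hat w=G(x_N)$.
2. Let $\bar T$ be the average of the second group. Take $D\in D_G(\bar T(\hat w))$ by a fixed measurable selection.
3. From $v_0=0$, iterate $v_{i+1}=(1-\eta_i)v_i+\eta_i\big(\partial_1\hat T_{\xi_i'}(\hat w)^\top Dv_i+y\big)$ with the third group. Return $v_N^\top D\,\partial_2\bar T(\hat w)$.

Steps 2 and 3 are Algorithm 1 of GPS, which leaves the choice of the solver in step 1 open. In the lower bound, an *estimator* is any measurable, possibly randomized, function of $\lambda$, $y$ and the $n$ entire maps $\hat T_{\xi_i}$.

**Theorem 5.2 (minimax exponent).**

1. Let $0<a<\alpha(q)$ and $n\ge3$. Under Assumption 5.1, NSID has mean square error at most $CK(\lambda)^2n^{-a}$ for almost every $\lambda\in[0,1]$.
2. Let $a>\alpha(q)$. For every $n\ge1$ there are a unit vector $y$ and two instances of Assumption 5.1, with $T\in\mathcal Q(q)$, $d\le Cn$ and additive Gaussian noise, with the following property. On one of the two, any given estimator has squared error at least $n^{-a}/C$ with probability at least $1/8$. The probability is over the samples and a uniform $\lambda\in[0,1]$.

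Consequently,
$$\inf_{\hat g}\ \sup_{\hat T,\,y}\ \int_0^1\mathbb E\,|\hat g(\lambda)-y^\top w'(\lambda)|^2\,d\lambda=n^{-\alpha(q)+o(1)} .$$

The proof is in Appendix E. Mean square error $\varepsilon$ thus takes $\varepsilon^{-1-\pi/\arccos q+o(1)}$ samples. In the instance-dependent bound of GPS, $\kappa$ enters the prefactor of $\varepsilon^{-1}$. In the uniform bound it enters the exponent, which grows as $\pi\sqrt{\kappa/2}$.

**Remark 5.3.** Some restriction on $G$ is needed for any uniform rate. Take $G(z)=\int_0^z\mathbf 1\{\sin Mx>0\}\,dx$ on a bounded interval. The maps $T=\lambda$ and $T=\lambda+\pi/M$ give derivatives that differ by $1$ almost everywhere. Under unit Gaussian noise they cannot be told apart when $M\gg\sqrt n$.

## 6 Application to the Elastic Net

Consider now
$$G(z)_i=(z_i-r_i)_+-(l_i-z_i)_+,\qquad l_i\le0\le r_i .\tag{3}$$
The $i$th entry of a matrix in $D_G(z)$ is $1$ outside $[l_i,r_i]$, is $0$ in $(l_i,r_i)$, and lies in $[0,1]$ at the thresholds. This covers iterative soft-thresholding for the elastic net when $\lambda$ enters the smooth part of the objective, as in data poisoning.

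**Theorem 6.1.** For the maps (3), the upper bounds of Theorems 4.1 and 5.2 hold for every $0<a<\alpha\big(2q/(1+q)\big)$, with constants independent of the thresholds. Their lower bounds hold for every $a>\alpha(q)$, on strongly convex $\ell_1$-penalized least squares problems whose labels are affine in $\lambda$.

The proof is in Appendix F. Both exponents tend to $1/3$ as $q\to0$. As $q\to1$ they are asymptotic to $1/(\pi\sqrt\kappa)$ and $\sqrt2/(\pi\sqrt\kappa)$. So the elastic net also requires $\Theta(\kappa^{3/2})$ iterations per digit and $\varepsilon^{-\Theta(\sqrt\kappa)}$ samples.

## 7 Conclusions

The rates of GPS cannot be made independent of the kinks, even at a typical parameter of a well-conditioned quadratic program. For the rectifier, the best uniform rates are theirs raised to the power $\alpha(q)$, and their algorithms attain them. We have not determined the subexponential factors at $a=\alpha(q)$, the exact exponent for soft-thresholding, or the rate for a full hypergradient when the number of parameters grows.

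# Appendices

Appendix A proves the Sobolev inequality, and Appendix B derives the regularity estimates from it. Appendix C builds the hard instances. Appendices D, E and F treat the deterministic methods, the stochastic problem and soft-thresholding.

## A The Sharp Inequality

Let $\sigma=1+s$ and $\gamma=\sin\pi s$. Summing over coordinates reduces Theorem 2.1 to $d=1$.

For $\zeta>-1/2$ and $\epsilon>0$, the inverse Fourier transform of $|\omega|^{2\zeta}e^{-\epsilon|\omega|}$ is $\pi^{-1}\Gamma(1+2\zeta)\operatorname{Re}(\epsilon-ix)^{-1-2\zeta}$. Letting $\epsilon\to0$, dominated convergence gives
$$[f,g]_\zeta=c_\zeta\iint\frac{f(x)g(x')}{|x-x'|^{1+2\zeta}}\,dx\,dx',\qquad c_\zeta=-\frac{\Gamma(1+2\zeta)\sin\pi\zeta}{\pi}.\tag{4}$$
This holds for real integrable $f,g$ with finite seminorms, whenever the double integral converges absolutely. Note that $c_\sigma=\gamma\,\Gamma(1+2\sigma)/\pi>0$.

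For an interval $I=(x_1,x_2)$ and any $x\in\mathbb R$, put $\rho_I(x)=|x-x_1||x-x_2|/(x_2-x_1)$. Let $h_\sigma=\Gamma(\sigma+\frac12)^2/\pi$.

**Lemma A.1.** If $f\in H^\sigma$ is supported in $\bar I$, then $[f]_\sigma^2\ge h_\sigma\int_If^2\rho_I^{-2\sigma}$.

*Proof.* We first recall the half-line inequality (Hardy, Littlewood and Pólya, 1952). For $f\in C_c^\infty(0,\infty)$ let
$$g(x)=\frac1{\Gamma(1-s)}\int_0^x(x-r)^{-s}f''(r)\,dr\quad(x>0),$$
and $g(x)=0$ for $x\le0$. Then $\hat g=(i\omega)^\sigma\hat f$, so $\|g\|_{L^2}=[f]_\sigma$. The semigroup property of fractional integrals gives
$$x^{-\sigma}f(x)=\frac1{\Gamma(\sigma)}\int_0^1(1-r)^{\sigma-1}g(rx)\,dr.$$
By Minkowski's inequality,
$$\|x^{-\sigma}f\|_{L^2}\le\frac{[f]_\sigma}{\Gamma(\sigma)}\int_0^1(1-r)^{\sigma-1}r^{-1/2}\,dr=h_\sigma^{-1/2}[f]_\sigma.\tag{5}$$

For the lemma, translation and scaling reduce us to $I=(0,1)$. By dilation, mollification and Fatou's lemma we may take $f\in C_c^\infty(I)$. Put $f^\zeta(x)=x^{2\zeta-1}f(1/x)$, which is supported in $(1,\infty)$.

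For $-1/2<\zeta<0$, substituting $(x,x')\mapsto(1/x,1/x')$ in (4) gives
$$\int|\omega|^{2\zeta}\widehat{f^\zeta}(\omega)\widehat{f^\zeta}(-\omega)\,d\omega=\int|\omega|^{2\zeta}\hat f(\omega)\hat f(-\omega)\,d\omega .$$
Both sides are holomorphic in $\operatorname{Re}\zeta>-1/2$, so $[f^\sigma]_\sigma=[f]_\sigma$. Applying (5) on $(1,\infty)$,
$$[f]_\sigma^2\ge h_\sigma\int_1^\infty\frac{f^\sigma(x)^2}{(x-1)^{2\sigma}}\,dx=h_\sigma\int_0^1\frac{f(x)^2}{(x(1-x))^{2\sigma}}\,dx.\qquad\square$$

**Lemma A.2.** For $x\in I$,
$$c_\sigma\int_{\mathbb R\setminus I}\frac{\rho_I(x')^{\sigma-1/2}}{|x-x'|^{1+2\sigma}}\,dx'=\gamma h_\sigma\,\rho_I(x)^{-\sigma-1/2}.$$

*Proof.* By scaling take $I=(0,1)$, and substitute $x'=r/(r-1)$. The integral becomes
$$\int_0^\infty\frac{r^{\sigma-1/2}\,dr}{(x+(1-x)r)^{1+2\sigma}}=\frac{\Gamma(\sigma+\frac12)^2}{\Gamma(1+2\sigma)}\,(x(1-x))^{-\sigma-1/2}.\qquad\square$$

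**Proof of Theorem 2.1.** Consider the functions $f=\psi P$, where $P$ is a polynomial, $\psi\in C_c^\infty$, and $\{\psi\ne0\}$ is an interval. They are dense in $H^\sigma$, by polynomial approximation in $C^2$. By lower semicontinuity it suffices to treat such $f$.

The set $\{f\ne0\}$ has finitely many components $I$. Put $f_I=|f|\mathbf 1_I$. Since $f_I''$ is a finite measure, $\hat f_I=O(\omega^{-2})$, and so $f_I\in H^\sigma$. For $I\ne J$ we have $f_I(x)f_J(x')\le\operatorname{Lip}(f)^2|x-x'|^2$. As $s<1/2$, formula (4) applies and gives $[f_I,f_J]_\sigma\ge0$.

We bound the cross terms by Schur's test. For $x\in I$ and $x'\in J\ne I$,
$$2f_I(x)f_J(x')\le f_I(x)^2\Big(\frac{\rho_J(x')}{\rho_I(x)}\Big)^{\sigma-1/2}+f_J(x')^2\Big(\frac{\rho_I(x)}{\rho_J(x')}\Big)^{\sigma-1/2}.$$
Moreover $\rho_J(x')\le\operatorname{dist}(x',\partial J)\le\operatorname{dist}(x',I)\le\rho_I(x')$. Summing over ordered pairs and using Lemmas A.2 and A.1,
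$$\sum_{I\ne J}[f_I,f_J]_\sigma\le\gamma h_\sigma\sum_I\int_If_I^2\rho_I^{-2\sigma}\le\gamma\sum_I[f_I]_\sigma^2 .$$

All cross terms are nonnegative, so $2[f_+,f_-]_\sigma\le\gamma([f_+]_\sigma^2+[f_-]_\sigma^2)$. The same argument applies after multiplying $f_+$ and $f_-$ by arbitrary positive constants. Hence $[f_+,f_-]_\sigma\le\gamma[f_+]_\sigma[f_-]_\sigma$, and
$$[f]_\sigma^2\ge[f_+]_\sigma^2-2\gamma[f_+]_\sigma[f_-]_\sigma+[f_-]_\sigma^2\ge(1-\gamma^2)[f_+]_\sigma^2 .$$

For sharpness, take $g(x)=x_+^\beta e^{-x}$ with $\beta>s+\frac12$, and $f(x)=g(x)-\gamma g(-x)$. Then $f_+=g$ and $\hat g=\Gamma(\beta+1)(1+i\omega)^{-\beta-1}$, so
$$|\hat f|^2/|\hat g|^2=1+\gamma^2-2\gamma\cos\big(2(\beta+1)\arctan\omega\big).$$
As $\beta\downarrow s+\frac12$, the total mass of $|\omega|^{2\sigma}|\hat g|^2$ diverges, while its mass on each compact set stays bounded. Thus
$$[f]_\sigma^2/[g]_\sigma^2\to1+\gamma^2-2\gamma\cos\big(\pi(s+\tfrac32)\big)=1-\gamma^2.\qquad\square$$

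## B Regularity and Auxiliary Lemmas

**Proof of Theorem 3.2.** Let $z_t(\lambda)=T(w_t(\lambda),\lambda)$. On $[-1,2]$ we have $\|w_{t+1}\|\le\|z_t\|\le q\|w_t\|+C$. So the iterates are bounded by $C$, and $\|w_t-w\|\le Cq^t$. Likewise $\operatorname{Lip}(w_{t+1})\le\operatorname{Lip}(z_t)\le q\operatorname{Lip}(w_t)+C$, so they are $C$-Lipschitz.

Hence $A_t(\lambda)=\partial_1T(w_t(\lambda),\lambda)$ and $g_t(\lambda)=\partial_2T(w_t(\lambda),\lambda)$ are bounded by $C$ and $C$-Lipschitz. Extend $A_t$ to $\mathbb R$ by its endpoint values. Almost everywhere,
$$(\chi z_t)'=A_t(\chi w_t)'+R_t,\qquad R_t=\chi'(z_t-A_tw_t)+\chi g_t .$$
The function $R_t$ is $C$-Lipschitz and supported in $[-1,2]$, so $[R_t]_s\le C$. For any $f$,
$$\|A_t(x)f(x)-A_t(x')f(x')\|\le q\|f(x)-f(x')\|+C\min(1,|x-x'|)\,\|f(x')\|.$$
The double integral formula gives $[A_tf]_s\le q[f]_s+C\|f\|_{L^2}$. Therefore
$$[\chi z_t]_{1+s}\le q\,[\chi w_t]_{1+s}+C.\tag{6}$$

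Since $\chi w_{t+1}=(\chi z_t)_+$, Theorem 2.1 gives $[\chi w_{t+1}]_{1+s}\le[\chi z_t]_{1+s}/\cos\pi s$. As $q<\cos\pi s$ and $w_0=0$, both sequences are bounded by $C$. Lower semicontinuity completes the proof. $\square$

The next lemma bounds the part of a derivative carried by the coordinates whose sign a perturbation can change.

**Lemma B.1.** Let $0<s<1/2$, $a=s/(1+s)$ and $f\in H^{1+s}(\mathbb R;\mathbb R^d)$. There is a function $V\ge0$ with $\|V\|_{L^2}\le C[f]_{1+s}$ such that, for almost every $x$ and every $e\in\mathbb R^d$,
$$\Big(\sum_{i:\,|f_i(x)|\le|e_i|}f_i'(x)^2\Big)^{1/2}\le2V(x)^{1-a}\|e\|^a .$$

*Proof.* For $h>0$ let $\Omega_h=\|(|f'|-|f|/h)_+\|$. The left side of the claim is at most $\Omega_h+\|e\|/h$. Define
$$V^2=2s\int_0^\infty\Omega_h^2\,h^{-1-2s}\,dh.$$
Since $\Omega_h$ is nondecreasing in $h$, we have $\Omega_h\le Vh^s$. The choice $h=(\|e\|/V)^{1/(1+s)}$ gives the claimed inequality. If $e$ or $V$ vanishes, take a limit in $h$.

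It remains to bound $V$. Put
$$P_h=|f(\cdot+h)|+|f(\cdot-h)|-2|f|,\qquad Q_h=f(\cdot+h)-f(\cdot-h)-2hf'.$$
Coordinatewise, $2h|f'|-2|f|\le P_h+|Q_h|$. Hence $2h\Omega_h\le\|P_h\|+\|Q_h\|$.

The functions $P_h$ and $Q_h$ are obtained from $|f|$ and $f$ by Fourier multipliers of modulus at most $4\min(|h\omega|,|h\omega|^2)$. Also
$$\int_0^\infty\min(|h\omega|^2,|h\omega|^4)\,h^{-3-2s}\,dh=C|\omega|^{2+2s}.$$
By Plancherel's identity, $\|V\|_{L^2}^2\le C([\,|f|\,]_{1+s}^2+[f]_{1+s}^2)$. Theorem 2.1 bounds this by $C[f]_{1+s}^2$. $\square$

**Proof of Lemma 3.3.** Take $s=a/(1-a)<s(q)$. Almost everywhere, $z'=\partial_1T(w,\lambda)w'+\partial_2T(w,\lambda)$ and $\|w'\|\le C$. So the left side of the claim is at most $C\|u-w\|+\|Dz'-w'\|$.

Almost everywhere we also have $w_i'=\mathbf 1\{z_i>0\}z_i'$. Thus $|(Dz'-w')_i|\le|z_i'|$, and this entry vanishes unless $|z_i|\le|\tilde z_i-z_i|$. Apply Lemma B.1 to $f=\chi z$ and $e=\tilde z-z$, and set $K=1+2V^{1-a}$. Theorem 3.2 gives $\int_0^1K^2\le C$. $\square$

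## C The Hard Instances

We choose a periodic profile whose seminorm the rectifier amplifies by more than $1/q$. Its dilates form the solution path of a problem in a Hilbert space, which we then discretize. For an even $2\pi$-periodic function $f$, write $f_m=\frac1{2\pi}\int_0^{2\pi}f(\phi)\cos m\phi\,d\phi$.

**Lemma C.1.** Let $s(q)<s_1<1/2$. There are $s\in(0,s_1)$, an integer $M\ge2$ and an even real trigonometric polynomial $U$ of degree at most $M$ such that
$$\sum_{m=1}^Mm^{2+2s}U_m^2<q^2\sum_{m=1}^Mm^{2+2s}(U_+)_m^2.\tag{7}$$

*Proof.* Let $\beta=s_1+\frac12$ and $\gamma=\sin\pi s_1$. Put $g(\phi)=(\cos\phi)_+^\beta$ and $f=g-\gamma g(\cdot+\pi)$. Then $f_+=g$ and $f_m=(1-\gamma(-1)^m)g_m$. Cauchy's beta integral and the reflection formula give
$$g_m=\frac{2^{-\beta-1}\Gamma(\beta+1)}{\Gamma(1+\frac{\beta+m}2)\Gamma(1+\frac{\beta-m}2)}=(C+o(1))\,m^{-1-\beta}\sin\frac{\pi(m-\beta)}2 .$$
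The series $\sum m^{2+2s}g_m^2$ converges for $s<s_1$, and its sum diverges as $s\uparrow s_1$. Separating even and odd $m$, we obtain in that limit
$$\frac{\sum m^{2+2s}f_m^2}{\sum m^{2+2s}g_m^2}\to(1-\gamma)^2\sin^2\frac{\pi\beta}2+(1+\gamma)^2\cos^2\frac{\pi\beta}2=1-\gamma^2<q^2 .$$

Fix $s$ for which the ratio is below $q^2$. The Fourier partial sums of $f$ converge uniformly and do not increase the numerator. By Fatou's lemma, the strict inequality persists for some partial sum $U$ and its positive part. It then persists when the series on the right is truncated at a large $M$. $\square$

We also use **Krein's extension theorem** (Krein, 1947). Let $\mathcal D$ be a subspace of a Hilbert space $\mathcal H$. Let $E:\mathcal D\to\mathcal H$ be linear, with $\|E\|\le q$ and $\langle Ex,x'\rangle=\langle x,Ex'\rangle$ for $x,x'\in\mathcal D$. Then $E$ has a self-adjoint extension to $\mathcal H$ of norm at most $q$. The real case follows by complexifying and taking the real part of the extension.

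**Proof of Theorem 3.4.** Since $\delta\le1$, we may decrease $a$ and assume $\alpha(q)<a<\min(\frac13,\frac32\alpha(q))$. Apply Lemma C.1 with $s_1=a/(1-a)$, and put $\sigma=1+s$.

*Step 1: a curve in a Hilbert space.* Let $\mathcal R$ be the set of rationals $r=k/l\ge1$, in lowest terms, such that $kl$ has no prime factor larger than $M$. Give $r$ the weight $\nu(r)=(kl)^{-\epsilon}$.

For every $\epsilon>0$ these weights are summable, since their sum is bounded by a finite product of geometric series. If $\omega\in\mathcal R$ and $m$ is a positive integer with $m\le\min(M,\omega)$, then $\omega/m\in\mathcal R$ and
$$M^{-\epsilon}\le\nu(\omega/m)/\nu(\omega)\le M^\epsilon.\tag{8}$$
Fix $\epsilon$ so small that $s_2:=s+\epsilon/2\le s_1$, and that (7) still holds with its left side multiplied by $M^{2\epsilon}$.

Let $\mathcal H$ be the real $L^2$ space of the following disjoint union: the segment $[-1,2]$ with Lebesgue measure, and one circle for each $r\in\mathcal R$, with measure $\nu(r)\,d\phi/2\pi$. For $\lambda\in[-1,2]$ define $Z(\lambda)\in\mathcal H$ by
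$$Z(\lambda)(\theta)=S(\lambda-\theta)\ \text{ on the segment},\qquad Z(\lambda)(r,\phi)=r^{-\sigma}U(r\lambda+\phi)\ \text{ on the circles}.$$
The constant $S>0$ is chosen below. Let $W(\lambda)=Z(\lambda)_+$.

*Step 2: the curve solves a fixed-point equation.* Let $\mathcal M$ be the space of finitely supported signed measures on $[-1,2]$ that annihilate affine functions. For $\mu\in\mathcal M$ write
$$Z\mu=\int Z\,d\mu,\quad W\mu=\int W\,d\mu,\quad\tilde\mu(\omega)=\int e^{i\omega\lambda}d\mu(\lambda),\quad F_\mu(\theta)=\int(\lambda-\theta)_+\,d\mu(\lambda).$$
Taylor's formula gives $\tilde\mu(\omega)=-\omega^2\int_{-1}^2F_\mu(\theta)e^{i\omega\theta}d\theta$. Hence
$$|\tilde\mu(\omega)|^2\le3\omega^4\|F_\mu\|_{L^2}^2.\tag{9}$$

On the segment, $Z\mu=0$ and $W\mu=SF_\mu$. On circle $r$, their $m$th Fourier coefficients are $r^{-\sigma}U_m\tilde\mu(mr)$ and $r^{-\sigma}(U_+)_m\tilde\mu(mr)$. These vanish for $m=0$. Apply Parseval's identity and group the terms by $\omega=mr$:
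$$\|Z\mu\|^2=2\sum_{\omega\in\mathcal R}\frac{|\tilde\mu(\omega)|^2}{\omega^{2\sigma}}\sum_{1\le m\le\min(M,\omega)}\nu(\omega/m)\,m^{2\sigma}U_m^2,$$
$$\|W\mu\|^2\ge S^2\|F_\mu\|_{L^2}^2+2\sum_{\omega\in\mathcal R,\ \omega\ge M}\frac{|\tilde\mu(\omega)|^2}{\omega^{2\sigma}}\sum_{m=1}^M\nu(\omega/m)\,m^{2\sigma}(U_+)_m^2 .$$

By (7), (8) and the choice of $\epsilon$, each term of the first sum with $\omega\ge M$ is at most $q^2$ times the corresponding term of the second. By (8), (9) and the summability of $\nu$, the terms with $\omega<M$ total at most $C\|F_\mu\|_{L^2}^2$. So for $S$ large enough,
$$\|Z\mu\|\le q\|W\mu\|\qquad\text{for all }\mu\in\mathcal M.$$
Furthermore,
$$\langle Z\mu,W\mu'\rangle=2\sum_{r\in\mathcal R}\frac{\nu(r)}{r^{2\sigma}}\sum_{m=1}^MU_m(U_+)_m\operatorname{Re}\big(\tilde\mu(mr)\overline{\tilde\mu'(mr)}\big)$$
is symmetric in $\mu$ and $\mu'$.

Thus $W\mu\mapsto Z\mu$ is a well-defined symmetric operator of norm at most $q$. Let $E$ be its extension given by Krein's theorem. Testing with $\mu=\delta_\lambda-(1-\lambda)\delta_0-\lambda\delta_1$, a combination of Dirac masses, shows that $Z-EW$ is affine in $\lambda$. So there are $b,c\in\mathcal H$ with
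$$Z(\lambda)=EW(\lambda)+b+\lambda c,\qquad W(\lambda)=Z(\lambda)_+ .$$
Multiply $Z,W,b,c$ by one positive constant so that $\|b\|,\|c\|\le1$.

*Step 3: an oscillating functional.* By (7) there is $m_0\ge1$ with $(U_+)_{m_0}\ne0$. Let $Y_j\in\mathcal H$ be the unit vector that equals $\sqrt{2/\nu(2^j)}\cos m_0\phi$ on the circle $r=2^j$ and vanishes elsewhere. Then
$$\langle Y_j,W(\lambda)\rangle=A_j\cos(m_02^j\lambda),\qquad A_j=A_0\,2^{-j(1+s_2)},\quad A_0\ne0.$$

Fix $j_0$ such that, for all $j\ge j_0$, we have $|\sin(m_02^j\lambda)|\ge1/2$ on a subset of $[0,1]$ of measure at least $3/5$. This is possible because that measure tends to $2/3$.

Take the least $j\ge j_0$ with $|A_j|\le\delta/2$. Then $|A_j|\ge\delta/C$, and therefore $2^j|A_j|\ge\delta^{s_2/(1+s_2)}/C\ge\delta^a/C$. With $Y=Y_j$ we obtain
$$|\langle Y,W\rangle|\le\frac\delta2\ \text{ everywhere},\qquad\Big|\frac d{d\lambda}\langle Y,W\rangle\Big|\ge\frac{\delta^a}C\ \text{ on a subset of $[0,1]$ of measure at least }\tfrac35.\tag{10}$$

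*Step 4: discretization.* Let $\eta\in(0,1)$. Keep the segment and the circles $r=k/l$ with $kl\le\eta^{-4/\epsilon}$. There are at most $C\log^M(2/\eta)$ such circles. The discarded ones have total weight at most $\eta^2\sum_r\nu(r)^{1/2}\le C\eta^2$.

Cut each retained component into $\lceil1/\eta\rceil$ equal cells. Let $P$ be the orthogonal projection onto the span of their indicators. The functions $Z(\lambda)$ are uniformly bounded and uniformly Lipschitz on each component. So $\|Z(\lambda)-PZ(\lambda)\|\le C\eta$.

The normalized indicators identify the range of $P$ with $\mathbb R^d$, where $d\le C\eta^{-1}\log^M(2/\eta)$. This identification preserves norms and positive parts. Hence $T(u,\lambda)=P(Eu+b+\lambda c)$ belongs to $\mathcal Q(q)$. Its solution $w$ satisfies
$$\|w-W\|\le\|PE(w-W)+PZ-Z\|\le q\|w-W\|+C\eta .$$
So $\|w-W\|\le C\eta$ on $[-1,2]$. Put $p=PY$, so that $p^\top w=\langle Y,w\rangle$.

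It remains to compare derivatives. Let $f=\chi\langle Y,w-W\rangle$, $a_0=2a/3<\alpha(q)$ and $s_0=a_0/(1-a_0)<s(q)$. Theorem 3.2 gives $[\chi\langle Y,w\rangle]_{1+s_0}\le C$. Letting $\eta\to0$ gives the same bound for $\chi\langle Y,W\rangle$. By Hölder's inequality on the Fourier side,
$$\|f'\|_{L^2}\le\|f\|_{L^2}^{a_0}\,[f]_{1+s_0}^{1-a_0}\le C\eta^{a_0}.$$

Choose $\eta=\eta_0\delta^{3/2}$ with $\eta_0$ a small constant. Then $|p^\top w|\le\delta$, $d\le C\delta^{-2}$ and $\|f'\|_{L^2}\le C\eta_0^{a_0}\delta^a$. By Chebyshev's inequality, $|f'|$ exceeds half of the lower bound in (10) only on a set of measure at most $1/10$. This proves part 2. $\square$

## D Iterative and Approximate Implicit Differentiation

**Proof of Theorem 4.1, part 1.** Apply Lemma 3.3 with $u=w_j$ and $\tilde z=T(w_j,\lambda)$, and recall that $\|w_j-w\|\le Cq^j$. For every $[A_1,A_2]\in D_\Phi(w_j,\lambda)$ and every $X$,
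$$\|A_1X+A_2-w'\|\le q\|X-w'\|+CK(\lambda)q^{aj}.$$
Since $\|w'\|\le C$ and $q<q^a$, unrolling this recursion gives both bounds. $\square$

**Common setup for the lower bounds.** Let $a>\alpha(q)$. By continuity of $\alpha$, choose $0<q_0<q_1<q$ and $a_1\in(\alpha(q_0),a)$ with $q_1^{a_1}\ge q^a$. Fix $\epsilon\in(0,1/6]$ with
$$q_1+4\epsilon\le q,\qquad q_0+\epsilon^2\le q_1 .$$
For a value of $\delta$ to be specified, take the instance of Theorem 3.4 for $(q_0,a_1,\delta)$. Denote its data by $E,b,c,p$, its objective (2) by $F_0$, and its solution by $\bar w$. Let $\Sigma\subset[0,1]$ be the set of measure at least $1/2$ on which $|p^\top\bar w'|\ge\delta^{a_1}/C$. On $[0,1]$ we have $\|\bar w\|\le R:=2/(1-q_0)$.

Multiplying the constant term and the $\lambda$-coefficient of an affine $T$ by a positive number multiplies the solution, the iterates and the ITD and AID-FP estimates by that number. It therefore suffices to build instances in which these two vectors are bounded by $C$, and then rescale.

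**Proof of Theorem 4.1, part 2.** Take $\delta=q_1^t/5$ and $V=(R+1)/(1-q_1)$. Add two scalar variables $x,v\ge0$ and set
$$F=F_0(u,\lambda)+\tfrac12(x-\epsilon p^\top u-2\epsilon\delta)^2+\tfrac{1-q_1}2(v-V-\epsilon x)^2,\qquad T=\mathrm{id}-\nabla F .$$
The linear part of $T$ is symmetric and lies within $4\epsilon$ of $\operatorname{diag}(E,0,q_1)$. So its norm is at most $q$. The minimizer is
$$u=\bar w,\qquad x=\epsilon(p^\top\bar w+2\delta)>0,\qquad v=V+\epsilon x,$$
because this feasible point minimizes $F_0$ and makes both squares vanish. In particular $|x'(\lambda)|\ge q^{at}/C$ on $\Sigma$.

We claim that the $x$-component of $T$ is negative at each iterate $(u_j,x_j,v_j)$ with $j\le t$. Suppose that $x_0=\dots=x_j=0$. Then $V-v_j=Vq_1^j$, and for $i<j$,
$$\|u_{i+1}-\bar w\|\le\|E(u_i-\bar w)-\epsilon^2(p^\top u_i+2\delta)p\|\le q_1\|u_i-\bar w\|+3\epsilon^2\delta .$$
As $3\epsilon^2\le1-q_1$, this gives $\|u_j-\bar w\|\le Rq_1^j+\delta$. The $x$-component of $T$ at step $j$ is therefore
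$$\epsilon\big(p^\top u_j+2\delta-(R+1)q_1^j\big)\le\epsilon(4\delta-q_1^j)<0 .$$
So $x_{j+1}=0$, and the claim follows by induction.

Hence the $x$-row of every matrix in $D_\Phi(w_j,\lambda)$ vanishes for $j\le t$. Both ITD and AID-FP then estimate $x'(\lambda)$ by $0$, whatever $k$ is. $\square$

**Proof of Theorem 4.2.** Take $\delta=q_1^t/5$. With $x\in\mathbb R$ and $v\in\mathbb R^t$, define
$$T^\pm(u,x,v,\lambda)=\Big(Eu+b+\lambda c,\ \ \epsilon(p^\top u\pm v_t),\ \ (1,q_1v_1,\dots,q_1v_{t-1})\Big).$$
The linear parts have norm at most $q_1+2\epsilon\le q$. At the fixed point, $v_t=q_1^{t-1}>\delta$. So $x'=\epsilon p^\top\bar w'$ for $T^+$, while $x\equiv0$ for $T^-$.

By induction, the $v$-part of every query in round $j$ is supported on the first $j-1$ coordinates. All queries therefore have $v_t=0$, and the two instances give identical answers. At each $\lambda\in\Sigma$, the common output errs by at least $\epsilon|p^\top\bar w'|/2\ge q^{at}/C$ on one of them. One of the two instances accounts for at least half of $\Sigma$. $\square$

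## E Stochastic Implicit Differentiation

We need a standard estimate for stochastic fixed-point iterations; compare Grazzi et al. (2021).

**Lemma E.1.** Let $\Psi$ be a $q$-contraction with fixed point $x^*$. Let $\hat\Psi_i$ be independent unbiased estimators of $\Psi$, with variance at most $V(1+\|x-x^*\|^2)$ at $x$. Put $i_0=2\kappa^2(1+V)$ and $\eta_i=2\kappa/(i+i_0)$. Then the iteration $x_0=0$, $x_{i+1}=(1-\eta_i)x_i+\eta_i\hat\Psi_i(x_i)$ satisfies
$$\mathbb E\|x_i-x^*\|^2\le\frac Q{i+i_0},\qquad Q=\max(i_0\|x^*\|^2,\,4\kappa^2V).$$

*Proof.* Let $m_i=\mathbb E\|x_i-x^*\|^2$. Since $\eta_i(1+V)\le1/\kappa$,
$$m_{i+1}\le(1-\eta_i/\kappa)^2m_i+\eta_i^2V(1+m_i)\le\Big(1-\frac2{i+i_0}\Big)m_i+\frac Q{(i+i_0)^2}.$$
The claim follows by induction. $\square$

**Proof of Theorem 5.2, part 1.** Step 1 of the algorithm is Lemma E.1 for $\Psi=T(G(\cdot),\lambda)$, whose fixed point is $z(\lambda)$. Conditionally on the first two groups of samples, step 3 is Lemma E.1 for $v\mapsto A^\top Dv+y$, where $A=\partial_1T(\hat w)$. Its fixed point $\bar v$ has norm at most $\kappa$.

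In both cases Assumption 5.1 gives the variance condition with a constant $V=V(q,B)$, which fixes the step sizes. Put $g=\partial_2T(\hat w)$ and $\bar g=\partial_2\bar T(\hat w)$. Then
$$\mathbb E\|\hat w-w\|^2,\quad\mathbb E\|\bar T(\hat w)-z\|^2,\quad\mathbb E\|\bar g-g\|^2,\quad\mathbb E\big[\|v_N-\bar v\|^2\,\big|\,\hat w,\bar T\big]\ \le\ \frac CN,$$
and $\mathbb E\|\bar g\|^2\le C$.

Since $y^\top=\bar v^\top(I-DA)$, the error equals
$$v_N^\top D\bar g-y^\top w'=(v_N-\bar v)^\top D\bar g+\bar v^\top D(\bar g-g)+\bar v^\top\big(D(Aw'+g)-w'\big).$$
The first two terms have second moment at most $C/N$. For the third, apply Lemma 3.3 with $u=\hat w$ and $\tilde z=\bar T(\hat w)$. By Jensen's inequality its second moment is at most $C/N+CK(\lambda)^2N^{-a}$. $\square$

**Proof of Theorem 5.2, part 2.** We use Le Cam's two-point method. Take the setup of Appendix D with $\delta=n^{-1/2}$. Add one variable $x\ge0$, let $y$ be its coordinate vector, and set
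$$F^\pm=F_0(u,\lambda)+\tfrac12(x-\epsilon p^\top u\mp2\epsilon\delta)^2,\qquad T^\pm=\mathrm{id}-\nabla F^\pm .$$
The two maps have the same symmetric linear part, of norm at most $q_0+2\epsilon\le q$. Their dimension is at most $Cn$.

The minimizer of $F^+$ has $x=\epsilon(p^\top\bar w+2\delta)$. The minimizer of $F^-$ has $x=0$. Indeed, if $x>0$, stationarity in $x$ makes the square vanish. Then $u$ satisfies the optimality conditions of $F_0$, so $u=\bar w$ and $x=\epsilon(p^\top\bar w-2\delta)<0$, a contradiction. On $\Sigma$, the two values of $y^\top w'(\lambda)$ therefore differ by at least $\Delta:=n^{-a/2}/C$.

Next, $T^+-T^-=2h$ for the constant vector $h=2\epsilon\delta(-\epsilon p,1)$, and $\|h\|\le3\epsilon\delta\le\delta/2$. Rescaling into $\mathcal Q(q)$ only decreases $\|h\|$, and it changes $\Delta$ by a constant factor. After rescaling, let
$$\hat T^\pm_\xi=T^\pm+\xi\,h/\|h\|,\qquad\xi\sim\mathcal N(0,1).$$
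These satisfy Assumption 5.1.

Observing $n$ such maps is equivalent to observing $n$ draws from $\mathcal N(\pm\|h\|,1)$. By Pinsker's inequality, the two laws are within total variation $\sqrt n\,\|h\|\le1/2$. At each $\lambda\in\Sigma$, the probabilities of an error of at least $\Delta/2$ under the two instances thus sum to at least $1/2$. Integrating over $\Sigma$, one of the two joint probabilities is at least $1/8$. $\square$

## F Soft-Thresholding

**Proof of Theorem 6.1.** *Lower bounds.* In the instances of Theorems 4.1 and 5.2, replace the rectifier by (3) with $r_i=0$ and $l_i=-2\tau$. For $\tau$ large, neither the solution nor the deterministic iterates reach the lower threshold, so the proofs are unchanged. If $T(u,\lambda)=Eu+b+\lambda c$, the new $\Phi$ is the iterative soft-thresholding map of
$$\tfrac12u^\top(I-E)u-(b+\tau\mathbf 1+\lambda c)^\top u+\tau\|u\|_1 .$$

*Upper bounds.* Let $s=a/(1-a)$, so that $\cos\pi s>2q/(1+q)$. Choose $\beta\in(q,1)$ with
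$$\theta:=\frac{(1+\beta)\cos\pi s}{2\beta}>1.$$
Write $[\cdot]$ for $[\cdot]_{1+s}$. The map $G$ is nonexpansive and fixes $0$. So the uniform bounds on the iterates and inequality (6) still hold.

Let $f$ be a curve on $[-1,2]$ with $\|f\|,\|f'\|\le C$ and $[\chi f]<\infty$, and let $g=G(f)$. Put $m_i=\max|f_i|$. Then
$$\sum_im_i^2\le C\int_{-1}^2(\|f\|^2+\|f'\|^2)\le C.$$
Replacing $r_i$ by $\bar r_i=\min(r_i,m_i)$ and $l_i$ by $\bar l_i=\max(l_i,-m_i)$ does not change $g$, and $\|\bar r\|,\|\bar l\|\le C$. By Theorem 2.1, $[\chi g_\pm]<\infty$.

Checking the three ranges of each coordinate gives
$$(1+\beta)g_+=(f+\beta|g|-\bar r)_+,\qquad(1+\beta)g_-=(-f+\beta|g|+\bar l)_+ .$$
Multiply by $\chi$ and apply Theorem 2.1 to the two identities, stacked in $\mathbb R^{2d}$. The parallelogram law, used on both sides, gives
$$\theta\beta\big([\chi g]^2+[\chi|g|]^2\big)^{1/2}\le\big([\chi f]^2+\beta^2[\chi|g|]^2\big)^{1/2}+C .$$
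Since $\theta>1$, we have $(X+C)^2\le\theta^2X^2+C'$ for all $X\ge0$, with another constant $C'$. Squaring and cancelling the terms in $|g|$ gives
$$[\chi G(f)]\le\beta^{-1}[\chi f]+C.$$

Apply this to $f=z_t$ and combine it with (6). As $q<\beta$, we conclude as before that $[\chi z]\le C$.

Finally, take $\bar r$ and $\bar l$ for $f=z$. Almost everywhere, $|(Dz'-w')_i|\le|z_i'|$ for $D\in D_G(\tilde z)$. This entry vanishes unless a threshold lies between $z_i$ and $\tilde z_i$, endpoints included. In that case $|z_i-\bar r_i|$ or $|z_i-\bar l_i|$ is at most $|\tilde z_i-z_i|$. Lemma B.1, applied to $\chi(z-\bar r)$ and $\chi(z-\bar l)$, therefore yields Lemma 3.3 for this $G$.

The upper bounds in Appendices D and E use only that lemma, the nonexpansiveness of $G$ and $G(0)=0$. $\square$
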